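# A design-free minimax-bias estimate among residual admissible regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

With elliptical regressors, a least α-quantile estimate has minimax bias among the residual admissible regression estimates, for a value of α that depends on the distribution of the regressors. We ask whether one estimate can be minimax in this class for all distributions of the regressors at once, elliptical or not. We consider the model without intercept, symmetric strictly unimodal errors whose distribution is known up to scale, and regressors that put no mass on hyperplanes through the origin. For each fixed contamination fraction ε < 1/2 the answer is yes: it suffices to minimize a weighted maximum of the ordered absolute residuals. With two or more regressors, even the best tuned S- or τ-estimate can be worse by an arbitrarily large factor. An estimate that minimizes a residual scale can have this optimality at infinitely many fractions ε, but they cannot accumulate in (0, 1/2). For normal errors and ε → 0, the exact price that such estimates pay for knowing neither ε nor the distribution of the regressors is a factor 1.180 in ε. It is attained by the least 0.8475-quantile estimate.

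**Keywords:** Robust regression, Maxbias curve, Minimax bias, Residual admissibility, Non-elliptical regressors, S-estimates, τ-estimates.

## 1 Introduction

Consider independent observations from the linear model

$$y_i=\theta_0'x_i+\sigma e_i,\qquad 1\le i\le n,$$

where $x_i\in\mathbb R^p$ has distribution $G_0$, the error $e_i$ has distribution $F_0$, and the two are independent. Let $H_0$ be the resulting distribution of $(x_i,y_i)$. Outliers are modelled by the neighborhood

$$V_\epsilon=\{(1-\epsilon)H_0+\epsilon\tilde H:\ \tilde H\text{ arbitrary}\},\qquad 0<\epsilon<1/2 .$$

We work with equivariant estimates, so we set $\theta_0=0$ and $\sigma=1$. The maxbias curve of a functional $T$ is then $B_T(\epsilon)=\sup_{H\in V_\epsilon}\|T(H)\|$.

Huber (1964) showed that the median minimizes the maximum bias in the location model. In regression, Martin, Yohai and Zamar (1989) proved that minimizing a suitable α-quantile of the absolute residuals is minimax among M-estimates with general scale. Yohai and Zamar (1993) extended this to the residual admissible estimates, those whose distribution of absolute residuals cannot be uniformly improved by another coefficient vector. This class contains the LMS- and LTS-estimates (Rousseeuw, 1984), the S-estimates (Rousseeuw and Yohai, 1984), the τ-estimates (Yohai and Zamar, 1988) and the signed R-estimates (Hössjer, 1994). Both minimax theorems require elliptical regressors, and the optimal α depends on $\epsilon$, $F_0$ and $G_0$.

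Berrendero and Zamar (1995, 2001) showed how to compute the maxbias curve of a given residual-based estimate without ellipticity, and found that it depends strongly on $G_0$. Berrendero, Mendes and Tyler (2007) used their method at the Gaussian model. They constructed CM-estimates that are as good as a given least quantile estimate at every $\epsilon$ and better at some. As far as we know, the minimax residual admissible estimate has not been identified for general $G_0$.

The strong dependence on $G_0$ suggests that the best estimate has to be tailored to $G_0$. That would be awkward, because one is often prepared to specify the shape of the errors and seldom the distribution of the regressors. This paper asks whether such tailoring is needed. We show that, when $\epsilon$ and the shape of the errors are given, it is not. We also determine what happens to estimates that minimize a scale when $\epsilon$ is not given.

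Section 2 presents the estimate and its minimax property. Section 3 compares it with S- and τ-estimates and deals with efficiency and breakdown point. Section 4 considers several contamination fractions at once, and Section 5 contains further remarks. The proofs are collected in an appendix.

## 2 Main result

The following two assumptions are in force throughout.

**Assumption 1** *$F_0$ has an even density that is strictly decreasing on $(0,\infty)$.*

**Assumption 2** *$P_{G_0}(\theta'x=0)=0$ for every $\theta\ne0$.*

We call any $G_0$ satisfying Assumption 2 a *design*. No moments, symmetry or unimodality are required. An estimate may depend on $F_0$, but not on $\sigma$.

Let $F_{H,\theta}$ be the distribution function of $|y-\theta'x|$ under $H$. Write $R_\theta=F_{H_0,\theta}$ and $R=R_0$, so that $R(u)=2F_0(u)-1$ does not involve the design. Quantiles are defined by $F^{-1}(\alpha)=\inf\{u:F(u)\ge\alpha\}$.

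To allow for ties, $T(H)$ may be a set. The *bias set* of $T$ is $\mathcal B_T(\epsilon)=\bigcup_{H\in V_\epsilon}T(H)$, and $B_T(\epsilon)$ is the supremum of the Euclidean norm over it. If $T(H)$ is empty for some $H\in V_\epsilon$, we put $\mathcal B_T(\epsilon)=\mathbb R^p$.

We consider two overlapping classes of estimates.

* Following Yohai and Zamar (1993), $T$ is *residual admissible* on $V_\epsilon$ if there are no $H_n\in V_\epsilon$, $\theta_n\in T(H_n)$ and $\theta^*$ such that, on $(0,\infty)$,
$$F_{H_n,\theta_n}\to F_1,\qquad F_{H_n,\theta^*}\to F_2,\qquad F_1<F_2,$$
with all these functions continuous there. The limits may be substochastic.
* A *scale* is a functional $J$ from the distribution functions on $[0,\infty)$ to $[0,\infty)$ such that $F\le G$ implies $J(F)\ge J(G)$, and $J[F(\cdot/s)]=sJ(F)$ for $s>0$. No continuity is required. The estimate that *minimizes the scale* $J$ is $T_J(H)=\arg\min_\theta J(F_{H,\theta})$. It is regression, affine and scale equivariant.

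Put $c_\epsilon=\epsilon/(1-\epsilon)$ and define

$$D(\theta)=\sup_{u>0}\,[R(u)-R_\theta(u)],\qquad K_\epsilon=\{\theta:D(\theta)\le c_\epsilon\},\qquad B^*(\epsilon)=\max_{\theta\in K_\epsilon}\|\theta\|.$$

The set $K_\epsilon$ is compact (Lemma 1) and depends on the design. The estimate we propose, $T_\epsilon$, does not. It minimizes the scale

$$J_\epsilon(F)=\sup_{\epsilon<\alpha<1-\epsilon}\frac{F^{-1}(\alpha)}{q_\epsilon(\alpha)},\qquad q_\epsilon(\alpha)=R^{-1}\Big(\frac{\alpha}{1-\epsilon}\Big).\tag{1}$$

**Theorem 1** *Let $0<\epsilon<1/2$. Under Assumption 1, the following hold for every design.*

*(a) $T_\epsilon$ is residual admissible on $V_\epsilon$, and $\mathcal B_{T_\epsilon}(\epsilon)\subset K_\epsilon$.*

*(b) If $T$ is residual admissible on $V_\epsilon$ or minimizes a scale, then the closed convex hull of $\mathcal B_T(\epsilon)$ contains $K_\epsilon$.*

A seminorm has the same supremum over a set as over its closed convex hull. This gives the minimax property.

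**Corollary 1** *For every design and every $T$ as in Theorem 1(b), even one chosen with knowledge of the design,*

$$B_{T_\epsilon}(\epsilon)=B^*(\epsilon)\le B_T(\epsilon).$$

*The same is true with any seminorm in place of the Euclidean norm. In particular, $T_\epsilon$ is simultaneously minimax in these classes for each coefficient and each linear combination of coefficients.*

REMARK 1. The number $q_\epsilon(\alpha)$ is the largest α-quantile that the absolute residuals of the true parameter can have over $V_\epsilon$. Plot the ordered absolute residuals against these least favorable quantiles. Then $J_\epsilon$ is the slope of the lowest line through the origin that lies above the plot. For a sample,

$$J_\epsilon=\max_{\epsilon n<i<(1-\epsilon)n+1}\ \frac{|r|_{(i)}}{q_\epsilon(\max\{\epsilon,(i-1)/n\})}.$$

A wrong $\theta$ may reveal itself at any quantile, and which one depends on the distribution of $\theta'x$. A least quantile estimate inspects one quantile. The scale (1) inspects all the useful ones, and this costs nothing because the same contamination, a mass at infinity, is least favorable for all of them.

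REMARK 2. Berrendero and Zamar (1995, Section 3.4) study the functionals $\int a(\alpha)F^{-1}(\alpha)^k\,d\alpha$. They observe numerically that, for trimming weights, the bias improves as $k$ grows and the estimate approaches LMS. The scale (1) is the limit of the $k$-th roots of such functionals when the weights move with $k$, namely $a=q_\epsilon^{-k}$ on $(\epsilon,1-\epsilon)$.

REMARK 3. Suppose that the error and the regressors are independent standard Cauchy variables. Then $R_\theta(u)=\frac2\pi\arctan(u/w)$ with $w=1+\|\theta\|_1$, and $D(\theta)=\frac2\pi\arcsin\frac{w-1}{w+1}$. Hence $K_\epsilon$ is the $\ell_1$ ball of radius

$$B^*(\epsilon)=\frac{2\sin(\pi c_\epsilon/2)}{1-\sin(\pi c_\epsilon/2)}.$$

## 3 Comparison with other residual admissible estimates

### 3.1 S-ESTIMATES AND τ-ESTIMATES

Let $\chi$ be nondecreasing on $[0,\infty)$ and continuous at $0$, with $\chi(0)=0$ and $\chi(\infty)=1$, and let $0<b<1$. An S-estimate minimizes the M-scale

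$$S(F)=\inf\{s>0:E_F\,\chi(u/s)\le b\}.$$

Jump functions give the least quantile estimates. Let $\chi_2$ be a continuous function of the same kind with $\chi_2(u)/u^2$ nonincreasing, which is the usual condition $2\chi_2(u)\ge u\chi_2'(u)$. A τ-estimate minimizes the scale given by

$$\tau^2(F)=S^2(F)\,E_F\,\chi_2[u/S(F)],$$

with $\tau(F)=0$ when $S(F)=0$.

In the elliptical setting of Yohai and Zamar (1993), some S-estimate attains $B^*(\epsilon)$. Without ellipticity this fails even up to a constant factor.

**Theorem 2** *Let $p\ge2$, $0<\epsilon<1/2$ and $M>1$. Under Assumption 1, there is a design with independent, symmetric, unimodal coordinates of variance one such that*

$$B_T(\epsilon)\ge M\,B_{T_\epsilon}(\epsilon)$$

*for every S-estimate and every τ-estimate $T$, whatever $\chi$, $\chi_2$ and $b$ are.*

In this design the first regressor is nearly zero except on an event of probability slightly above $c_\epsilon$. An error in its coefficient is visible only at very high quantiles. The second regressor is normal apart from a few large values, and high quantiles are poor at detecting an error in its coefficient. The proof shows that the factor $M$ is lost on one of these two coefficients separately, so the loss does not come from the choice of units.

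The conclusion also covers the M-estimates with general scale that satisfy the hypotheses of Theorem 2 of Berrendero and Zamar (1995). Under those hypotheses, their maximum bias exceeds that of the initial S-estimate.

### 3.2 EFFICIENCY AND BREAKDOWN POINT

The scale (1) was built only for its bias at level $\epsilon$. It can be modified so as to behave well at the central model and under heavier contamination.

**Proposition 1** *Let $F_0$ be standard normal and $0<\epsilon<1/2$. There is a scale $J$ such that, for every design,*

*(a) $\mathcal B_{T_J}(\epsilon)\subset K_\epsilon$, so that $T_J$ shares the minimax property of Corollary 1;*

*(b) $B_{T_J}(\eta)<\infty$ for all $\eta<1/2$;*

*(c) if the design has finite second moments and the data come from $H_0$, then almost surely $T_J$ equals the least squares estimate for all large $n$.*

The scale is given in (7). Berrendero, Mendes and Tyler (2007) showed, at the Gaussian model, that efficiency can be gained without increasing the maximum bias. Gervini and Yohai (2002) combined full efficiency with a high breakdown point by a different method.

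## 4 Several contamination fractions

The median is minimax for all $\epsilon$ at once. The next result shows that no scale keeps the design-free minimax property over an interval of fractions, even up to constant factors. Spherical designs already prevent it.

**Theorem 3** *Let $p\ge1$ and suppose that Assumption 1 holds.*

*(a) For every scale $J$ and Lebesgue almost every $\epsilon\in(0,1/2)$, the ratio $B_{T_J}(\epsilon)/B^*(\epsilon)$ is unbounded over the spherical designs.*

*(b) For every scale $J$, the set of $\epsilon$ such that $B_{T_J}(\epsilon)=B^*(\epsilon)$ for all spherical designs has no accumulation point in $(0,1/2)$.*

*(c) For every $\epsilon_1\in(0,1/2)$ there are a scale $J$ and a sequence $\epsilon_1<\epsilon_2<\cdots$ tending to $1/2$ such that $B_{T_J}(\epsilon_i)=B^*(\epsilon_i)$ for all $i$ and all designs.*

In view of (a), we measure the cost of not knowing $\epsilon$ along the horizontal axis of the maxbias curve. Define

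$$\eta_T(\epsilon)=\inf\{\eta\in(0,1/2):\ B_T(\epsilon)\le B^*(\eta)\text{ for every design}\},$$

with $\inf\emptyset=1/2$. In the worst case over designs, $T$ facing a fraction $\epsilon$ of outliers does as well as the minimax estimate facing a fraction $\eta_T(\epsilon)$. Rieder, Kohl and Ruckdeschel (2008) study a question of the same kind for the mean squared error on shrinking neighborhoods.

Let $s^*$ be the root in $(1,\infty)$ of

$$2\Phi(s)-1=s\exp\{(1-s^2)/2\}.\tag{2}$$

It exists and is unique, because the left side increases and the right side decreases from 1 to 0. Let $\alpha^*=2\Phi(s^*)-1$. Numerically, $s^*\approx1.431$, $\alpha^*\approx0.8475$ and $1/\alpha^*\approx1.180$.

**Theorem 4** *Let $p\ge 1$ and let $F_0$ be standard normal.*

*(a) If $T$ minimizes a scale, then $\limsup_{\epsilon\to0}\eta_T(\epsilon)/\epsilon\ge1/\alpha^*$.*

*(b) If $T$ is the least α-quantile estimate, $0<\alpha<1$, and $s=R^{-1}(\alpha)$, then*

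$$\lim_{\epsilon\to0}\frac{\eta_T(\epsilon)}{\epsilon}=\max\Big\{\frac1\alpha,\ \frac{\exp\{(s^2-1)/2\}}{s}\Big\}.$$

*In particular, the choice $\alpha=\alpha^*$ attains the bound in (a).*

The limit in (b) is 2 for LMS. It is about 1.465 for $\alpha=R(1)\approx0.683$, the best quantile at the normal design as $\epsilon\to0$.

## 5 Further remarks

All the optimality statements are relative to the two classes of Section 2. Estimates that use the leverage of the observations, such as GM-estimates and the projection estimates of Maronna and Yohai (1993), lie outside these classes and can have smaller bias.

The lower bound in Theorem 1(b) lets the outliers move every coordinate of $x$, so we make no minimax claim for models with an intercept.

The negative results of Section 4 concern estimates that minimize a scale. We do not know whether a residual admissible estimate of a more general form, with $\sigma$ unknown, can be minimax for all designs and all $\epsilon$. The price of not knowing the shape of $F_0$ also remains to be found.

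## Appendix. Proofs

By Assumption 1, $R$ is continuous, strictly increasing and strictly concave on $[0,\infty)$. Let $r$ be its decreasing density and put $g(u)=ur(u)$. Then $g\le R$. Also $g(u)\le2[R(u)-R(u/2)]$, which tends to 0 as $u\to\infty$. We write

$$F^\epsilon_\theta(u)=(1-\epsilon)R_\theta(u)+\epsilon,\qquad u\ge0,$$

for the residual distribution when $\theta$ fits all the outliers exactly. For every $H\in V_\epsilon$,

$$F_{H,0}\ge(1-\epsilon)R,\qquad F_{H,\theta}\le F_\theta^\epsilon .\tag{3}$$

**Lemma 1** *For every design, $R_\theta\le R$, and $R_\theta(u)\to0$ for each $u$ as $\|\theta\|\to\infty$. The function $D$ is continuous. For $\theta\neq0$, $D(t\theta)$ increases strictly from 0 to 1 as $t$ goes from 0 to $\infty$. The set $K_\epsilon$ is compact and is the closure of $\{D<c_\epsilon\}$.*

**Proof:** For $u>0$, the function $z\mapsto P(|e-z|\le u)$ is even and strictly decreasing in $|z|$. Hence $R_{t\theta}(u)$ is strictly decreasing in $t\ge0$ when $\theta\ne0$. The supremum defining $D$ is attained, so $D(t\theta)$ is strictly increasing.

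The map $\theta\mapsto R_\theta$ is weakly continuous. Since each $R_\theta$ is continuous, the map is continuous in the supremum norm, and so $D$ is continuous.

If $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|$ converges, then $|\theta_n'x|\to\infty$ almost surely by Assumption 2. Therefore $R_\theta(u)\to0$ and $D(\theta)\to1$ as $\|\theta\|\to\infty$. The statements about $K_\epsilon$ follow because $c_\epsilon<1$. □

The next lemma is a version of the high-leverage contaminations used by Yohai and Zamar (1993) and Berrendero and Zamar (1995). The leverage is random here, which avoids a passage to the limit.

**Lemma 2** *Let $\theta\in\mathbb R^p$, let $v$ be a unit vector, let $\delta>0$, and let $W$ be a distribution function on $[0,\infty)$. There is $H\in V_\epsilon$ such that $F_{H,\theta}=F_\theta^\epsilon$ and*

$$F_{H,\beta}\le(1-\epsilon)R+\epsilon W\quad\text{whenever }|v'(\beta-\theta)|\ge\delta.$$

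*If $W$ is continuous, then every $F_{H,\beta}$ is continuous on $(0,\infty)$.*

**Proof:** Let $L$ have distribution $W$, and contaminate with $x=Lv/\delta$, $y=\theta'x$. The absolute residual of an outlier at $\beta$ is $L|v'(\beta-\theta)|/\delta$. Now use $R_\beta\le R$. □

**Proof of Theorem 1:**

(a) Let $u_\epsilon=R^{-1}(c_\epsilon)$. Substituting $\alpha=(1-\epsilon)R(u)$ in (1), we get for $s>0$

$$J_\epsilon(F)\le s\iff F(su)\ge(1-\epsilon)R(u)\ \text{ for all }u>u_\epsilon.\tag{4}$$

Let $H\in V_\epsilon$. By (3) and (4), $J_\epsilon(F_{H,0})\le1$. If $J_\epsilon(F_{H,\theta})\le1$, then (3) and (4) give $R(u)-R_\theta(u)\le c_\epsilon$ for $u>u_\epsilon$. For $u\le u_\epsilon$ the same holds because $R(u)\le c_\epsilon$. Thus

$$J_\epsilon(F_{H,0})\le1<J_\epsilon(F_{H,\theta})\qquad\text{for all }H\in V_\epsilon,\ \theta\notin K_\epsilon.\tag{5}$$

The function $\theta\mapsto F_{H,\theta}(u)$ is upper semicontinuous. Hence each quantile of $F_{H,\theta}$, and therefore $J_\epsilon(F_{H,\theta})$, is lower semicontinuous in $\theta$. Since $K_\epsilon$ is compact, $T_\epsilon(H)$ is a nonempty subset of $K_\epsilon$.

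Suppose now that $H_n,\theta_n,\theta^*,F_1,F_2$ violate residual admissibility. The functions are monotone and the limits are continuous, so the convergence is uniform on compact subsets of $(0,\infty)$. The minimum $s_n=J_\epsilon(F_{H_n,\theta_n})$ lies between $J_\epsilon(F_0^\epsilon)>0$ and 1. Passing to a subsequence, $s_n\to s\in(0,1]$. By (4) and continuity,

$$F_2(su)>F_1(su)\ge(1-\epsilon)R(u),\qquad u\ge u_\epsilon.\tag{6}$$

We claim that $F_2(\infty)>1-\epsilon$. The function $F_2-(1-\epsilon)R_{\theta^*}$ is nonnegative and nondecreasing, so otherwise it would vanish identically. Then $F_2(su)\le(1-\epsilon)R(u)$, contrary to (6).

Choose $U>u_\epsilon$ with $F_2(sU/2)>1-\epsilon$. By (6) and compactness, there is $s'\in(s/2,s)$ with $F_2(s'u)>(1-\epsilon)R(u)$ on $[u_\epsilon,U]$. For large $n$ we then have $F_{H_n,\theta^*}(s'u)\ge(1-\epsilon)R(u)$, on $[u_\epsilon,U]$ by uniform convergence and on $[U,\infty)$ by monotonicity. So $J_\epsilon(F_{H_n,\theta^*})\le s'<s_n$, which contradicts the minimality of $s_n$.

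(b) Let $D(\theta)<c_\epsilon$ and put $\bar k(u)=\sup_{w\ge u}[R(w)-R_\theta(w)]$. This function is continuous and decreases from $D(\theta)$ to 0. Therefore

$$W(u)=1-\frac{\bar k(u)}{c_\epsilon}-\Big(1-\frac{D(\theta)}{c_\epsilon}\Big)\exp(-u)$$

is a continuous distribution function, and

$$(1-\epsilon)R+\epsilon W<(1-\epsilon)(R-\bar k)+\epsilon\le F^\epsilon_\theta .$$

Given $v$ and $\delta$, take $H$ from Lemma 2. Then $F_{H,\beta}<F_{H,\theta}$ for every $\beta$ outside the slab $|v'(\beta-\theta)|<\delta$. We may assume that $T(H)$ is nonempty.

If $T$ is residual admissible, the definition with $H_n=H$ shows that $T(H)$ lies in the slab. If $T$ minimizes a scale and some minimizer lies outside the slab, then $\theta$ is a minimizer too. In both cases $T(H)$ meets the slab.

Letting $\delta\to0$ gives $\sup\{v'\beta:\beta\in\mathcal B_T(\epsilon)\}\ge v'\theta$ for every $v$. So $\theta$ belongs to the closed convex hull of $\mathcal B_T(\epsilon)$. Lemma 1 completes the proof. □

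For a scale $J$, define

$$a(\epsilon)=a_J(\epsilon)=\sup_WJ[(1-\epsilon)R+\epsilon W]\in[0,\infty],$$

where $W$ ranges over the distribution functions on $[0,\infty)$. Part (a) of the next lemma is the lower bound in Theorem 1 of Berrendero and Zamar (1995), without their continuity conditions. Part (c) links two contamination fractions.

**Lemma 3** *Let $J$ be a scale and $T=T_J$. The function $a$ is nondecreasing, and the following hold for every design.*

*(a) If $J(F^\epsilon_\theta)<a(\epsilon)$, then $\sup\{v'\beta:\beta\in\mathcal B_T(\epsilon)\}\ge v'\theta$ for all $v$. In particular, $B_T(\epsilon)\ge\|\theta\|$.*

*(b) If $B_T(\epsilon)<\infty$, then $0<a(\epsilon)<\infty$.*

*(c) Let $0<\eta<1/2$ and $t>0$. If $\|\theta\|>B_T(\epsilon)$ and $F^\epsilon_\theta(u)\ge(1-\eta)R(tu)$ for all $u$, then $t\,a(\epsilon)\le a(\eta)$.*

**Proof:** The set of distributions defining $a(\epsilon)$ grows with $\epsilon$, so $a$ is nondecreasing.

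For (a), choose $W$ with $J[(1-\epsilon)R+\epsilon W]>J(F_\theta^\epsilon)$. For the distribution $H$ of Lemma 2, all minimizers lie in the slab $|v'(\beta-\theta)|<\delta$. Let $\delta\to0$.

Next suppose that $F\ge(1-\eta)R$. Then

$$W(u)=\eta^{-1}\inf_{w\ge u}[F(w)-(1-\eta)R(w)]$$

is a distribution function and $F\ge(1-\eta)R+\eta W$, so $J(F)\le a(\eta)$. By equivariance, $F\ge(1-\eta)R(t\,\cdot)$ implies $J(F)\le a(\eta)/t$. Together with (a), this proves (c).

For (b), if $a(\epsilon)=\infty$ then (a) applies to every $\theta$. Suppose that $a(\epsilon)=0$. For every $\theta$ we have $F^\epsilon_\theta\ge(1-\epsilon)R(t\,\cdot)$ when $t$ is small, because $F_\theta^\epsilon\ge\epsilon$ and $F_\theta^\epsilon(\infty)=1$. Hence $J(F_\theta^\epsilon)=0$, and $\theta$ is a minimizer for the distribution $H$ of Lemma 2. In both cases $B_T(\epsilon)=\infty$. □

**Lemma 4** *Given $\epsilon$ and $N>0$, there is $\delta>0$ with the following property. For every M-scale or τ-scale $J$ with $0<a_J(\epsilon)<\infty$, at least one of the following holds, where $F$ ranges over the distribution functions continuous on $(0,\infty)$.*

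*(A) $J(F)<a_J(\epsilon)$ whenever $F(N)\ge1-\epsilon/2$.*

*(B) $J(F)<a_J(\epsilon)$ whenever $F\ge(1-2\epsilon)R+\epsilon-\delta$.*

**Proof:** Let $S$ be the underlying M-scale, and let $U>0$ be a random variable with distribution function $\chi(\cdot+)$. For $F$ continuous on $(0,\infty)$ we have $E_F\chi(u/t)=1-EF(tU)$.

Put $A_n=(1-\epsilon)R+\epsilon R(\cdot/n)$ and $S_n=S(A_n)$. The sequence $S_n$ is nondecreasing and $S_n\le nS(R)$. If $t>\lim S_n$, then $EA_n(tU)\ge1-b$ for all $n$, and so $(1-\epsilon)ER(tU)\ge1-b$. This implies $S[(1-\epsilon)R+\epsilon W]\le t$ for every $W$. Hence $S_n\to a_S(\epsilon)$.

We have $\tau\le S$ and $\tau^2(A_n)\ge\epsilon S_n^2E\chi_2[|e|/S(R)]$. Thus $0<a_S(\epsilon)<\infty$ also when $J=\tau$. Rescaling the arguments of $\chi$ and $\chi_2$ by a common constant multiplies $J$ by a constant, so we may assume that $a_S(\epsilon)=1$. Letting $t\downarrow1$ above gives $(1-\epsilon)ER(U)\ge1-b$. Consequently

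$$EF(tU)\ge(1-\epsilon)ER(U)\ \Longrightarrow\ S(F)\le t .$$

Moreover,

$$a_\tau^2(\epsilon)\ge\lim\tau^2(A_n)=(1-\epsilon)E\chi_2(|e|)+\epsilon\ge\epsilon .$$

Set $N'=2N/\sqrt\epsilon$, $\omega=\epsilon^2[1-R(N')]/4$ and $\delta=\epsilon\omega$.

Suppose first that $P(U\ge N')\ge1-\epsilon/2$, and let $F$ be as in (A). With $t=\sqrt\epsilon/2$ we get $EF(tU)\ge(1-\epsilon/2)^2\ge1-\epsilon$. So $\tau(F)\le S(F)\le\sqrt\epsilon/2$, and (A) holds.

Otherwise $\epsilon E[1-R(U)]\ge2\omega$. Let $F$ be as in (B) and put $t=1-\omega$. By concavity, $R(u)-\omega\le R(tu)\le R(u)$. Hence

$$F(tu)\ge(1-\epsilon)R(u)+\epsilon[1-R(u)]-\omega-\delta .$$

Taking expectations at $u=U$ gives $S(F)\le t<1$. This proves (B) for $J=S$.

For $J=\tau$, note that $s^2\chi_2(u/s)$ is nondecreasing in $s$ and that $F\ge(1-\epsilon)R-\delta$. Therefore

$$\tau^2(F)\le t^2E_F\chi_2(u/t)\le t^2\big[(1-\epsilon)E\chi_2(|e|/t)+\epsilon+\delta\big]\le(1-\epsilon)E\chi_2(|e|)+t^2(\epsilon+\delta).$$

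Since $t^2(\epsilon+\delta)=\epsilon(1-\omega)^2(1+\omega)<\epsilon$, (B) holds. □

From now on $Z,Z_1,\dots,Z_p$ are independent standard normal variables, and $d(t)$ is the value of $D(\theta)$ when $\theta'x$ is distributed as $tZ$. By Lemma 1, $d$ is continuous and increases strictly from 0 to 1. If $\theta'x$ is a mixture that gives weight $m$ to the distribution of $tZ$, then $D(\theta)\ge m\,d(t)$.

**Proof of Theorem 2:**

We choose constants in the following order.

1. Take $m_2$ with $\max\{c_\epsilon,1-\epsilon/4\}<m_2<1$, and $t_0$ with $m_2d(t_0)>c_\epsilon$. Put $t_2=M\sqrt p\,t_0$.
2. Take $N$ with $P(|e-t_2Z|\le N)\ge1-\epsilon/4$, and $\delta$ from Lemma 4.
3. Take $m_1$ with $c_\epsilon<m_1<\min\{1,c_\epsilon+\delta/2\}$, and $L\ge1$ with $m_1d(t_0L)>c_\epsilon$.
4. Take $\kappa\in(0,1)$ with $d(\kappa t_2L)\le\delta/2$.

Let $x_j=\xi_jZ_j$, where the $\xi_j>0$ are independent of each other and of the $Z_j$. The variable $\xi_1$ equals $\kappa$ with probability $1-m_1$, and $\xi_2$ equals $1/L$ with probability $m_2$. Otherwise each takes the value, at least 1, that makes $E\xi_j^2=1$. For $j\ge3$ let $\xi_j=1$.

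Let $v_j$ be the $j$-th coordinate vector. The variable $e-\theta_jx_j$ is symmetric and unimodal, being a sum of two independent such variables. Adding an independent variable to it cannot increase the probability of a centered interval (Anderson, 1955). Hence $D(\theta)\ge D(\theta_jv_j)$. By steps 1 and 3, every $\theta\in K_\epsilon$ has $|\theta_j|\le t_0L$ for all $j$. So $B^*(\epsilon)\le\sqrt p\,t_0L$.

For $\theta=t_2Lv_2$ we have

$$F^\epsilon_\theta(N)\ge R_\theta(N)\ge m_2(1-\epsilon/4)\ge1-\epsilon/2 .$$

For $\theta=t_2Lv_1$ we have $R_\theta\ge(1-m_1)R-\delta/2\ge(1-c_\epsilon)R-\delta$, and therefore

$$F_\theta^\epsilon\ge(1-2\epsilon)R+\epsilon-\delta .$$

Let $T=T_J$ be an S- or τ-estimate with $B_T(\epsilon)<\infty$. By Lemmas 3(b) and 4, $J(F^\epsilon_\theta)<a_J(\epsilon)$ for one of these two vectors. Lemma 3(a) shows that the maximum bias of the corresponding coefficient is at least $t_2L\ge MB^*(\epsilon)$. □

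**Proof of Proposition 1:**

Let $\rho(\alpha)=q_\epsilon(\alpha)/R^{-1}(\alpha)$ for $0<\alpha<1-\epsilon$. This function is continuous, and it exceeds $1/(1-\epsilon)$ by the strict concavity of $R$. It tends to $1/(1-\epsilon)$ as $\alpha\to0$ and to $\infty$ as $\alpha\to1-\epsilon$. Hence $\rho_*=\inf_{\epsilon<\alpha<1-\epsilon}\rho(\alpha)>1/(1-\epsilon)$, and we can choose $\alpha_0\in(0,\epsilon)$ and $w$ with

$$1/\rho_*<w<1/\rho(\alpha_0)<1 .$$

Let $C=2/R^{-1}[(\tfrac12-\epsilon)/(1-\epsilon)]$ and $Q(F)=\sup_{\epsilon<\alpha<1-\epsilon}F^{-1}(\alpha)/R^{-1}(\alpha)$. Define

$$J(F)=\min\left\{\max\Big[J_\epsilon(F),\frac{F^{-1}(\alpha_0)}{q_\epsilon(\alpha_0)}\Big],\ \max\Big[w\,(E_Fu^2)^{1/2},\frac{Q(F)}{\rho_*}\Big],\ C\,F^{-1}(\tfrac12)\right\}.\tag{7}$$

This is a scale, and $J(F_{H,\theta})$ is lower semicontinuous in $\theta$.

(b) $J(F)$ lies between two positive multiples of $F^{-1}(1/2)$. Let $\eta<1/2$. Uniformly over $H\in V_\eta$, the median of $F_{H,0}$ is bounded, while that of $F_{H,\theta}$ tends to infinity with $\|\theta\|$, by (3) and Lemma 1. So minimizers exist and are uniformly bounded.

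(a) Let $H\in V_\epsilon$. At $F_{H,0}$, the first term of (7) is at most 1. Let $\theta\notin K_\epsilon$ and $F=F_{H,\theta}$. By (5), the first term exceeds 1. The second term also exceeds 1, because $Q(F)\ge\rho_*J_\epsilon(F)$. The third is at least 2, because $F\le F_0^\epsilon$. So $\theta$ is not a minimizer.

(c) Let $H_n$ be the empirical distribution. The sets $\{|y-\theta'x|\le u\}$ form a Vapnik–Chervonenkis class, so $\sup_{\theta,u}|F_{H_n,\theta}(u)-R_\theta(u)|\to0$ almost surely. Since $R_\theta\le R$, there is $w'>w$ such that, for large $n$, the first and third terms of (7) exceed $w'$ at every $F_{H_n,\theta}$.

The least squares estimate $\hat\theta_n$ is eventually unique and tends to 0. At $F_{H_n,\hat\theta_n}$, both $Q$ and the root mean square tend to 1. For large $n$, therefore, $J(F_{H_n,\hat\theta_n})$ equals $w$ times the root mean square and is below $w'$. At any other $\theta$, all three terms of (7) are larger than this value. □

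The remaining proofs use the spherical designs $G_{m,\kappa}=mN(0,I)+(1-m)N(0,\kappa^2I)$, with $0<m<1$ and $\kappa>0$. For them,

$$D(\theta)\ge m\,d(\|\theta\|),\qquad R_\theta\ge(1-m)R-d(\kappa\|\theta\|).\tag{8}$$

In particular, if $m>c_\eta$ then $B^*(\eta)\le d^{-1}(c_\eta/m)$, whatever $\kappa$ is.

**Proof of Theorem 3:**

Write $T=T_J$.

(a) Suppose that $B_T(\epsilon)\le MB^*(\epsilon)$ for all spherical designs. By Lemma 3(b), $0<a(\epsilon)<\infty$. Fix $\lambda>0$ and choose $U_\lambda$ with $R-\lambda g\ge1/2$ on $[U_\lambda,\infty)$. We show that

$$a(\epsilon+h)\ge(1+\lambda h)\,a(\epsilon)\qquad\text{if }\ 0<\lambda h<\epsilon[1-R(U_\lambda)]\ \text{ and }\ \epsilon+h<1/2.\tag{9}$$

By concavity, $R[(1+\lambda h)u]\le R(u)+\lambda hg(u)$. Hence

$$(1-2\epsilon)R(u)+\epsilon-(1-\epsilon-h)R[(1+\lambda h)u]\ \ge\ \epsilon[1-R(u)]+h[R(u)-\lambda g(u)].$$

The right side is at least $h/2$ for $u\ge U_\lambda$, and at least $\epsilon[1-R(U_\lambda)]-\lambda h$ for $u\le U_\lambda$. So it has a lower bound $\delta>0$.

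Take $m$ with $c_\epsilon<m<\min\{1,c_\epsilon+\delta/2\}$, then $\theta$ with $\|\theta\|>Md^{-1}(c_\epsilon/m)$, and then $\kappa$ with $d(\kappa\|\theta\|)\le\delta/2$. For the design $G_{m,\kappa}$, (8) gives $\|\theta\|>B_T(\epsilon)$ and $F^\epsilon_\theta\ge(1-2\epsilon)R+\epsilon-\delta$. Lemma 3(c) now yields (9).

Since $\lambda$ is arbitrary, $a$ has no finite derivative at $\epsilon$. But a monotone function is differentiable almost everywhere on the interval where it is finite. So the set of such $\epsilon$ has measure zero.

(b) Suppose that the set has an accumulation point in $(0,1/2)$. It then contains pairs $\epsilon<\eta=\epsilon+h$ with $h$ arbitrarily small, all in a fixed interval $[\epsilon_-,\epsilon_+]\subset(0,1/2)$.

Take the design $N(0,I)$ and $\theta$ with $c_\eta<D(\theta)\le c_\eta+h$. Then $\|\theta\|>B^*(\eta)=B_T(\eta)$, and

$$F_\theta^\eta\ge(1-\eta)R-h\ge(1-\epsilon)R-2h .$$

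For small $h$, $D(\theta)$ is bounded away from 1, so $\|\theta\|$ is bounded. Hence there is a fixed $U$ with $R_\theta(U)\ge1-\epsilon_-$. Put $u_0=R^{-1}(\epsilon_-)$ and $C=4/[u_0r(U)]$. For $h<1/C$ we claim that

$$F^\eta_\theta(u)\ge(1-\epsilon)R[(1-Ch)u]\qquad\text{for all }u .$$

For $u\le u_0$ this holds because $F_\theta^\eta\ge\epsilon_-\ge R(u)$. For $u\ge U$ it holds because $F^\eta_\theta(u)\ge1-\epsilon$. In between it follows from

$$(1-\epsilon)\{R(u)-R[(1-Ch)u]\}\ge\tfrac12\,r(U)\,Chu_0=2h.$$

Lemma 3(c), with the roles of $\epsilon$ and $\eta$ exchanged, gives $(1-Ch)a(\eta)\le a(\epsilon)$. Combining this with (9) for $\lambda=2C$, we obtain $(1-Ch)(1+2Ch)\le1$. This is false for small $h$.

(c) For an increasing sequence $\epsilon_i<1/2$, put

$$I_i(F)=\sup_{\epsilon_1<\alpha<1-\epsilon_i}\frac{F^{-1}(\alpha)}{q_{\epsilon_i}(\alpha)},\qquad \alpha_i=\frac{\epsilon_i+1/2}{2},\qquad b_i=\frac{(F_0^{\epsilon_i})^{-1}(\alpha_i)}{R^{-1}(2\alpha_i)}>0 .$$

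For $H\in V_{\epsilon_i}$ we have $I_i(F_{H,0})\le1$ by (3). Using the quantile $\alpha_i$, we also have $I_j(F_{H,\theta})\ge b_i$ for all $j$ and $\theta$.

If $\theta\notin K_{\epsilon_i}$, then $I_i(F_{H,\theta})>1$ by (5). In that case there is also a $u$ with $R(u)>c_{\epsilon_i}$ and $R_\theta(u)<1-c_{\epsilon_i}$, so that $F_{H,\theta}(u_{\epsilon_i})\le1-\epsilon_i$. If $\epsilon_i>\alpha_{i-1}$, it follows that

$$I_j(F_{H,\theta})\ge \frac{u_{\epsilon_i}}{q_{\epsilon_j}(1-\alpha_{i-1})},\qquad j<i.\tag{10}$$

Set $w_1=1$. Given $\epsilon_j$ and $w_j$ for $j<i$, choose $w_i>\max_{j<i}2w_j/b_j$. Then choose $\epsilon_i\in(\alpha_{i-1},1/2)$ so that the right side of (10) exceeds $w_i/w_j$ for all $j<i$. This is possible because $u_\epsilon\to\infty$ as $\epsilon\to1/2$. The sequence $\epsilon_i$ tends to $1/2$, and none of the choices involves the design.

Let $J=\inf_jw_jI_j$, which is a scale, and let $H\in V_{\epsilon_i}$. We have $J(F_{H,0})\le w_i$, while the terms with $j>i$ exceed $2w_i$ at every $\theta$. So the minimizers of $J(F_{H,\theta})$ are those of $\min_{j\le i}w_jI_j(F_{H,\theta})$. This function is lower semicontinuous and exceeds $w_i$ outside $K_{\epsilon_i}$. Hence $T_J(H)$ is a nonempty subset of $K_{\epsilon_i}$, and Theorem 1(b) gives $B_{T_J}(\epsilon_i)=B^*(\epsilon_i)$. □

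**Proof of Theorem 4:**

Here $g(u)=2u\varphi(u)$, which is largest at $u=1$. Put $\lambda=1/g(1)$ and $\gamma^*=1/\alpha^*$. Equation (2) says that $R(s^*)=\lambda g(s^*)$. As $t\to0$, uniformly in $u$,

$$R(u\exp t)=R(u)+t\,g(u)+O(t^2).\tag{11}$$

Let $0<\gamma<\gamma'$. For small $\epsilon$ there are two designs, each with a vector $\theta$ such that $\|\theta\|>B^*(\gamma\epsilon)$, for which, respectively,

$$R_\theta\ge R-\gamma'\epsilon R-\epsilon^2,\tag{12}$$

$$R_\theta=R-\gamma'\epsilon\lambda g+O(\epsilon^2).\tag{13}$$

For (12), take $G_{m,\kappa}$ with $m=\gamma'\epsilon>c_{\gamma\epsilon}$, then $\|\theta\|>d^{-1}(c_{\gamma\epsilon}/m)$, and then $\kappa$ small, and use (8). For (13), take $N(0,I)$ and $1+\|\theta\|^2=\exp(2\gamma'\lambda\epsilon)$. Then (11) gives (13) and $D(\theta)=\gamma'\epsilon+O(\epsilon^2)>c_{\gamma\epsilon}$.

(a) Define

$$\mu=\frac{\gamma^*}{1+\lambda(s^{*2}-1)},\qquad\nu=\gamma^*-\mu>0,\qquad\psi=1-\nu R-\lambda\mu g .$$

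Since $g'(u)=(1-u^2)r(u)$, we have $\psi'(u)=\lambda\mu\,r(u)(u^2-s^{*2})$. Also $\psi(s^*)=1-\gamma^*R(s^*)=0$. Thus $\psi$ is positive on $[0,\infty]$ except at $s^*$. In particular $1-\nu=\psi(\infty)>0$.

Suppose that the claim fails. Then there are $\gamma<\gamma'<\gamma^*$ such that $B_T(\epsilon)\le B^*(\gamma\epsilon)$ for all designs and all small $\epsilon$. By Lemma 3, $\ell=\log a$ is finite and nondecreasing for small $\epsilon$.

Both $R$ and $g$ are bounded, nonnegative, and positive at $s^*$. So for some $\zeta>0$ the functions

$$\psi_1=\psi+(\gamma^*-\gamma')R-\zeta\mu g,\qquad\psi_2=\psi+(\gamma^*-\gamma')\lambda g-\zeta\nu g$$

have positive infima. With (11), the vector in (12) satisfies

$$F_\theta^\epsilon(u)-[1-(1+\mu)\epsilon]\,R\big(u\exp\{(\lambda+\zeta)\mu\epsilon\}\big)\ge\epsilon\psi_1(u)+O(\epsilon^2),$$

and the vector in (13) satisfies

$$F_\theta^\epsilon(u)-[1-(1-\nu)\epsilon]\,R\big(u\exp\{-(\lambda-\zeta)\nu\epsilon\}\big)=\epsilon\psi_2(u)+O(\epsilon^2).$$

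The remainders are uniform in $u$, so both differences are positive for small $\epsilon$. Lemma 3(c) then gives, for all small $\epsilon$,

$$\ell[(1+\mu)\epsilon]-\ell(\epsilon)\ge(\lambda+\zeta)\mu\epsilon,\qquad \ell(\epsilon)-\ell[(1-\nu)\epsilon]\le(\lambda-\zeta)\nu\epsilon .$$

Sum the first inequality over the points $\epsilon(1+\mu)^{-j}$, $j\ge1$, and the second over the points $\epsilon(1-\nu)^j$, $j\ge0$. We obtain

$$(\lambda+\zeta)\epsilon\le\ell(\epsilon)-\ell(0+)\le(\lambda-\zeta)\epsilon,$$

a contradiction.

(b) Fix a design and $\theta$, and put $z=\theta'x$ and $k=R-R_\theta$. Direct calculation gives

$$\frac{k(u)}{g(u)}=E\int_0^{|z|}\exp(-t^2/2)\,\frac{\sinh(ut)}{u}\,dt,\qquad \frac{R_\theta'(u)}{r(u)}=E\big[\exp(-z^2/2)\cosh(uz)\big].$$

Both expressions are nondecreasing in $u$. The second shows that $R_\theta/R$ is nondecreasing, so $k/R$ is nonincreasing. For any $t>0$, use the monotonicity of $k/g$ on $(0,t]$ and that of $k/R$ on $[t,\infty)$. This gives

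$$D(\theta)\le\Gamma(t)\,k(t),\qquad\Gamma(t)=\max\Big\{\frac1{R(t)},\frac{g(1)}{g(t)}\Big\}.\tag{14}$$

The limit claimed in (b) is $\Gamma(s)$.

Let $J(F)=F^{-1}(\alpha)$, $\epsilon<\min\{\alpha,1-\alpha\}$ and $s_\epsilon=q_\epsilon(\alpha)$. Then $a(\epsilon)=s_\epsilon$, and $s_\epsilon\to s$ as $\epsilon\to0$. For $H\in V_\epsilon$ we have $J(F_{H,0})\le s_\epsilon$. By (3), $J(F_{H,\theta})\le s_\epsilon$ implies $k(s_\epsilon)\le c_\epsilon$. Since $R(s_\epsilon)>c_\epsilon$, Lemma 1 confines such $\theta$ to a bounded set, so minimizers exist. By (14), they satisfy $D(\theta)\le\Gamma(s_\epsilon)c_\epsilon$. As $c_\eta\ge\eta$, we get $\eta_T(\epsilon)\le\Gamma(s_\epsilon)c_\epsilon$ for small $\epsilon$. Hence $\limsup\eta_T(\epsilon)/\epsilon\le\Gamma(s)$.

Conversely, let $0<\gamma<\gamma'<\Gamma(s)$. Then $\gamma'R(s)<1$ or $\gamma'\lambda g(s)<1$. Accordingly, the vector in (12) or the one in (13) has $k(s_\epsilon)<c_\epsilon$ for small $\epsilon$. This means that $F_\theta^\epsilon(s_\epsilon)>\alpha$, and so $J(F_\theta^\epsilon)<a(\epsilon)$ by the continuity of $F_\theta^\epsilon$. Lemma 3(a) gives $B_T(\epsilon)\ge\|\theta\|>B^*(\gamma\epsilon)$. Therefore $\eta_T(\epsilon)\ge\gamma\epsilon$ for all small $\epsilon$. □
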